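# INTERACTIVE OPTIMIZATION WITH A DECISION-MAKER WHO ERRS ARBITRARILY: THE THRESHOLD FOR GEOMETRIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

## FOREWORD

This paper concerns the search for a most preferable element of a convex body in $\mathbb R^n$, $n\ge2$, by pairwise comparisons. The preferences are continuous and convex, with no non-optimal plateaus. They need not be smooth, and the errors of the decision-maker may be chosen by an adaptive adversary.

A stochastic method is constructed that converges almost surely at a geometric rate when the frequency of errors is at most $c/n$, for an absolute constant $c>0$. The order $1/n$ is exact: at frequency $32/n$ no method can guarantee more than a power rate. A power rate is attainable at every frequency below $1/2$. For a dialogue of fixed length and sufficiently high accuracy, the cost of an adversarial error is shown to be of order $n$ comparisons. Only comparisons are counted, not arithmetic operations.

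## Contents

1. Introduction
2. The basic algorithm
3. Generalizations to an unending dialogue
4. Limits of stability

References

## 1. INTRODUCTION

A designer who must balance cost, capacity and risk can often say which of two variants is better, although he cannot score either of them. His mistakes need not resemble coin tosses. For example, he may neglect one criterion whenever a change of a certain kind is proposed, or an interested party may sometimes answer in his place. We ask how many such errors an interactive method can withstand.

Let $D\subset\mathbb R^n$, $n\ge2$, be a known compact convex set with nonempty interior. The preferences of the decision-maker (DM) are represented by an unknown function $u$, smaller values being better. The problem is
$$x\to\text{pref},\qquad x\in D,\tag{1}$$
and $X^*$ denotes its solution set. Throughout, $u$ is continuous and quasiconvex on $D$, and
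$$u(y)<u(x)\ \Longrightarrow\ u((1-t)x+ty)<u(x),\qquad 0<t\le1.\tag{2}$$
Condition (2) excludes non-optimal plateaus, on which local comparisons say nothing. Every convex function satisfies it.

We measure accuracy by a quantity that depends only on the preferences:
$$v(x)=\left(\frac{\operatorname{vol}\{y\in D:u(y)<u(x)\}}{\operatorname{vol}D}\right)^{1/n}.$$
By continuity and compactness, $v(x^s)\to0$ implies $\operatorname{dist}(x^s,X^*)\to0$. If $u$ is convex, contracting $D$ towards a minimizer gives $u(x)-\min u\le v(x)(\max u-\min u)$.

A *question* is a pair of points of $D$. The answer names one of them, and it is *wrong* if the other is strictly better. Errors arise in two ways.

- The DM first forms a tentative answer. Given the past and the question, it is wrong with probability at most $1/2-\Delta$, where $\Delta\in(0,1/2]$ is known.
- An adversary may then *reverse* this answer. The adversary knows $u$ and everything that has happened, including the random numbers drawn so far, but not the future ones.

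Let $k(s)$ be the number of reversals among the first $s$ answers. With $\Delta=1/2$ the model describes an arbitrary DM, and $k(s)$ may be taken to count all his wrong answers.

Mikhalevich [10] proved almost sure convergence, without a rate, of a projected random search for (1). He treated differentiable and nondifferentiable $u$ and discussed random errors. Later work has concentrated on the number of questions. Protasov [14] minimizes a convex function with $O(n^2\ln n\ln(1/\varepsilon))$ exact values, and order $n^2/\ln n$ values are necessary at high accuracy [21]. For smooth convex functions, Zhang and Li [20] use $n^2$ exact comparisons up to logarithms, and Richtárik and Mahran [16] add an accelerated method. Scheinberg and Xiong [18] work directly with preferences under regularity conditions.

Random errors can be removed by majority voting [16, 17]. Against $k$ reversals, however, this device multiplies the length of the whole dialogue by $2k+1$. Adversarial corruption has been studied in regret models with corrupted strictly concave utilities [3] and in linear contextual search [11]. We know of no earlier result that determines its effect on problem (1).

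Our main result describes the dependence on the frequency of errors. Let $\Delta=1/2$, suppose $\limsup k(s)/s\le r$ with $r$ known, and let $x^s$ be the recommendation after $s$ answers. Below, $c$ and $C$ denote positive absolute constants, which we do not optimize.

| Frequency | Result |
|---|---|
| $r\le c/n$ | $v(x^s)\le\exp(-cs/(n^2\ln n))$ eventually, a.s. (Theorem 2) |
| $0<r<1/2$ | $v(x^s)^n=O(s^{-a})$ a.s. for some $a>0$, with $a\ge c/r$ if $r\le c$ (Theorem 3) |
| $32/n\le r\le1/2$ | for every method some convex $u$ and some DM force $v(x^s)^n\ge s^{-C\ln(1/r)/r}$ eventually, a.s. (Theorem 5) |

These statements rest on a finite bound (Theorem 1). With at most $k$ reversals,
$$O\big(\Delta^{-2}n^2\ln n\,\ln(1/\varepsilon)+\Delta^{-1}nk\big)\tag{3}$$
questions give $v\le\varepsilon$ with probability at least $1-\varepsilon$. Thus, for fixed $\Delta$, the order of Protasov's bound is attained by comparisons alone, for nonsmooth quasiconvex $u$, while a fraction $c/n$ of the answers is falsified. The second term of (3) is optimal up to a constant on every $D$ when $\varepsilon\le1/(3n)$ (Theorem 4). Both of our lower bounds use nondifferentiable functions.

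## 2. THE BASIC ALGORITHM

The algorithm has three parts. The first estimates a support functional of a level set and tolerates a *constant* fraction of reversals. The second uses these estimates to produce trial points, of which a fraction of order $1/n$ is nearly optimal. The third extracts one nearly optimal decision from them.

A *vote of length* $\ell$ repeats a question $\ell$ times and takes the majority, with ties broken by a fixed rule. Call the vote *weak* if at least $(1-\Delta)\ell/2$ of its tentative answers are wrong. By the Azuma–Hoeffding inequality, conditionally on the past,
$$P(\text{the vote is weak})\le e^{-\Delta^2\ell/2}.\tag{4}$$
A vote that is wrong but not weak contains more than $\Delta\ell/2$ reversals.

Let $C_0$ be a large absolute integer, to be fixed in Lemma 3. Put
$$\alpha=\tfrac1{180},\qquad \delta=e^{-50}/n,\qquad L=\lceil2\ln(2/\delta)\rceil,\qquad M=C_0n,\qquad Q=\lceil C_0\Delta^{-2}\rceil,$$
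$$\eta=\frac{2^{-L}}{C_0\sqrt n},\qquad \gamma=\frac{\alpha\eta^2\delta}{40n},\qquad m=LMQ=O(\Delta^{-2}n\ln n).$$

### Estimation of a support functional

Suppose for the moment that $D$ contains the unit ball. Choose $x$ uniformly in the ball of radius $\alpha$ about the origin. Call $x$ *flat*, with unit normal $\nu$, if
$$\langle\nu,z-x\rangle\le0\quad\text{whenever } z\in D,\ u(z)\le u(x),\tag{5}$$
$$u(x+\gamma\theta)<u(x)\quad\text{whenever } \|\theta\|=1,\ \langle\nu,\theta\rangle\le-\eta.\tag{6}$$
At a flat point, a correct comparison of $x$ with $x+\gamma\theta$ gives the sign of $\langle\nu,\theta\rangle$, provided $|\langle\nu,\theta\rangle|\ge\eta$.

Random displacement is used to avoid corners in [10], and quantitatively, for convex functions, in [7]. The following version needs only convexity of the preferences.

**Lemma 1.** With probability at least $1-\delta$, the point $x$ is optimal or flat.

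**Proof.** Set $u=+\infty$ outside $D$. For $h\ne0$ let
$$Z_h=\{z\in D:u(z+h)>u(z),\ u(z-h)>u(z)\}.$$
This set cannot contain both $z$ and $z+th$ with $t\ge1$. Indeed, by quasiconvexity, a step of length $\|h\|$ from the worse of these points towards the other does not increase $u$. So $Z_h$ meets each line parallel to $h$ in a set of length at most $\|h\|$. The ratio of the volumes of the unit balls of dimensions $n-1$ and $n$ is at most $\sqrt n$. Hence $P(x\in Z_h)\le\sqrt n\|h\|/\alpha$.

Let $g$ be a standard Gaussian vector, $\rho=4\gamma/\eta$, and $q(x)=P_g(x\in Z_{\rho g})$. Then $Eq(x)\le n\rho/\alpha=\eta\delta/10$. Therefore $q(x)\le\eta/10$ with probability at least $1-\delta$. Fix such an $x\notin X^*$ and put $K=\{z:u(z)\le u(x)\}$. By the symmetry of $g$,
$$P_g(x+\rho g\in K)\ge\tfrac12-\tfrac{\eta}{20}.\tag{7}$$

Every interior point $y$ of $K$ satisfies $u(y)<u(x)$. This is clear if $y\in X^*$. Otherwise $y$ lies strictly between a minimizer and a non-optimal point of $K$, and (2) applies. Thus $x$ is a boundary point of $K$, and there is a unit vector $\nu$ satisfying (5).

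Suppose that (6) fails for some $\theta$. Then $x+\gamma\theta$ is not interior to $K$. So some unit vector $b$ satisfies $\langle b,z-x-\gamma\theta\rangle\le0$ for all $z\in K$. Taking $z=x$ gives $\langle b,\theta\rangle\ge0$. Consequently the angle between $b$ and $\nu$ is at least $\|b-\nu\|\ge\langle b-\nu,\theta\rangle\ge\eta$.

The inclusion $x+\rho g\in K$ implies $\langle\nu,g\rangle\le0$ and $\langle b,g\rangle\le\gamma/\rho=\eta/4$. Its probability is therefore at most
$$\frac12-\frac\eta{2\pi}+\frac{\eta}{4\sqrt{2\pi}}<\frac12-\frac\eta{20},$$
which contradicts (7). ∎

To find $\nu$ we use the following procedure. Start with $A_0=I$. In round $l=0,\dots,L-1$:

1. Draw independent standard Gaussian vectors $g_1,\dots,g_M$ and put $\theta_i=A_l^Tg_i/\|A_l^Tg_i\|$.
2. Compare $x$ with each $x+\gamma\theta_i$ by a vote of length $Q$. Put $\sigma_i=1$ if $x$ wins and $\sigma_i=-1$ otherwise.
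3. Let $b_l$ be the unit vector along $\sum_i\sigma_ig_i$, or any unit vector if the sum vanishes. Put $A_{l+1}=(I-\frac12b_lb_l^T)A_l$.

Finally, take a unit vector $a'$ minimizing $\|A_La'\|$, and compare $x$ with $x+\gamma a'$ by a vote of length $m$. Return $a=a'$ if $x$ wins and $a=-a'$ otherwise. The procedure asks $2m$ questions, all within $D$.

The sum in step 3 averages signed random directions, as in [10]. Its resistance to sign changes is known from one-bit sensing [13]. The matrix update is a space transformation of Shor's type [19]. Its advantage here is that spoiled rounds need not be detected.

**Lemma 2.** Suppose that in at least $0.9L$ rounds the sine of the angle between $b_l$ and $A_l\nu$ is at most $0.1$. Then the sine of the angle $\psi$ between $a'$ and $\nu$ is at most $0.6^L\le\delta/2$.

**Proof.** No round increases $\|A_l\nu\|^2$. Each of the indicated rounds multiplies it by at most $\frac14+\frac34(0.1)^2=0.2575$. Hence $\|A_L\nu\|^2\le0.2575^{0.9L}\le0.3^L$.

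The singular values $\tau_1\le\dots\le\tau_n$ of $A_L$ are at most 1 and have product $2^{-L}$. Thus $\tau_1\tau_2\ge2^{-L}$. Also $\tau_1\le\|A_L\nu\|$ and $\tau_2\sin\psi\le\|A_L\nu\|$. Multiplying these two inequalities gives $\sin\psi\le2^L\,0.3^L$. ∎

A *block* is either an execution of this procedure, including the choice of $x$, or a single vote of length $2m$. A block of the first kind *succeeds* if $x$ is optimal, or if $x$ is flat and $\|a-\nu\|\le\delta$. A block of the second kind succeeds if its result is not wrong. Put $\kappa=10^{-4}$ and $c_0=\kappa/80$. A block is *overloaded* if it contains more than $c_0\Delta m$ reversals.

**Lemma 3.** If $C_0$ is large enough, then, conditionally on the past, the probability that a block fails without being overloaded is at most $2\delta$.

**Proof.** For a single vote this follows from (4). For the other kind, Lemma 1 allows us, at a cost $\delta$ in probability, to condition on a flat $x$.

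In round $l$ put $w=A_l\nu/\|A_l\nu\|$. This vector is fixed before the $g_i$ are drawn. Call the round *unlucky* if one of the following occurs:

(A) $\big\|M^{-1}\sum_i\operatorname{sign}\langle w,g_i\rangle\, g_i-\sqrt{2/\pi}\,w\big\|>0.01$;

(B) the matrix with rows $g_i$ has operator norm greater than $3\sqrt M$;

(C) for more than $\kappa M/2$ indices $i$, either vote $i$ is weak or $|\langle w,g_i\rangle|<2^L\eta\|g_i\|$.

The summands in (A) have mean $\sqrt{2/\pi}\,w$ and expected squared norm $n$. By Chebyshev's inequality, (A) has probability at most $10^4/C_0$. The norm in (B) exceeds $\sqrt M+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [4], so (B) has probability at most $e^{-M/2}$. A coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $t\sqrt n$. By (4) and Markov's inequality, (C) has probability at most $(2/\kappa)(1/C_0+e^{-C_0/2})$.

Fix $C_0$ so that these bounds sum to at most $2^{-40}$. They hold conditionally on the earlier rounds. The probability of at least $L/20$ unlucky rounds is then at most $2^L2^{-2L}\le\delta/2$. The final vote is weak with probability at most $\delta/2$. Exclude these two events, and suppose that the block is not overloaded.

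At most $L/20$ rounds contain more than $\kappa M\Delta Q/4$ reversals. Consider any of the at least $0.9L$ rounds that are neither of this kind nor unlucky. At most $\kappa M/2$ of its votes are wrong without being weak. Moreover,
$$\langle\nu,\theta_i\rangle=\frac{\|A_l\nu\|}{\|A_l^Tg_i\|}\langle w,g_i\rangle,\qquad \frac{\|A_l\nu\|}{\|A_l^Tg_i\|}\ge\frac{2^{-L}}{\|g_i\|}.$$
Since $x$ is flat and (C) does not occur, $\sigma_i=\operatorname{sign}\langle w,g_i\rangle$ for all but $\kappa M$ indices. Since (A) and (B) do not occur,
$$\Big\|M^{-1}\sum_i\sigma_ig_i-\sqrt{2/\pi}\,w\Big\|\le0.01+\frac{3\sqrt M\cdot2\sqrt{\kappa M}}M=0.07<0.1\sqrt{2/\pi}.$$
Lemma 2 therefore applies. In particular $|\langle a',\nu\rangle|\ge\eta$. The final vote is correct, so $\langle a,\nu\rangle>0$ and $\|a-\nu\|\le\sqrt2\sin\psi\le\delta$. ∎

### Construction of trial points

Any estimate may be false, so no part of $D$ can be discarded. We lower its weight instead. Weights are classical in searching with lies [12], and densities replace localization sets in [1, 11]. We use the density $V^{-(n+1)}$, where $V\ge1$ is a continuous convex function on $D$.

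The set
$$\Gamma=\{(t,tz):z\in D,\ 0\le t\le1/V(z)\}\subset\mathbb R^{n+1}$$
is a convex body, because the perspective $tV(y/t)$ is convex. Let $(\tau,\tau Z)$ be uniform in $\Gamma$. The volume element is $t^n\,dt\,dz$, so $Z$ has density $V^{-(n+1)}/W(V)$, where
$$W(V)=\int_DV(z)^{-(n+1)}\,dz.$$
Define
$$\bar x=\frac{E(\tau Z)}{E\tau},\qquad Y=\tau(Z-\bar x),\qquad S=(E\,YY^T)^{1/2},\qquad \tilde z=S^{-1}(z-\bar x).$$
The vector $Y$ is a surjective linear image of a uniform point of $\Gamma$, and $EY=0$. In particular $S$ is invertible. For a unit vector $a$ put
$$V'(z)=V(z)+\frac{\max\{0,\langle a,\tilde z\rangle\}}{n+2}.\tag{8}$$
This function is again continuous, convex and at least 1.

**Lemma 4.** In the coordinates $\tilde z$, the set $D$ contains the unit ball. For every unit vector $a$,
$$V'\le2V,\qquad W(V')\le e^{-1/45}W(V).$$
Suppose further that, in these coordinates, $x$ is flat with normal $\nu$, $\|\tilde x\|\le\alpha$ and $\|a-\nu\|\le\delta$. Then
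$$V'(z)^{n+1}\le e^{1/90}V(z)^{n+1}\quad\text{whenever }u(z)\le u(x).\tag{9}$$

**Proof.** A convex body in $\mathbb R^{n+1}$ with centroid 0 and identity covariance contains the unit ball and lies in the ball of radius $n+2$ [6, Theorem 4.1]. The range of $S^{-1}Y$ is an orthogonal projection of such a body, so it has the same two properties.

Since $\tau\le1$ and $\bar x\in D$, the range of $Y$ lies in $D-\bar x$. This proves the first assertion. Taking $\tau=1/V(z)$ gives
$$\|\tilde z\|\le(n+2)V(z),\tag{10}$$
and hence $V'\le2V$.

The variable $\zeta=\langle a,S^{-1}Y\rangle$ is log-concave with mean 0 and variance 1. Its density is therefore at most 1, and $P(\zeta\ge0)\ge1/e$ [8, Lemmas 5.4 and 5.5]. So $P(\zeta\ge1/6)\ge1/5$. On this event, since $1/V(Z)\ge\tau$,
$$\left(\frac{V'(Z)}{V(Z)}\right)^{n+1}\ge\left(1+\frac1{6(n+2)}\right)^{n+1}\ge\frac98.$$
It follows that
$$\frac{W(V')}{W(V)}=E\left(\frac{V(Z)}{V'(Z)}\right)^{n+1}\le1-\frac15\cdot\frac19\le e^{-1/45}.$$

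Finally, if $u(z)\le u(x)$, then (5) and (10) give
$$\langle a,\tilde z\rangle\le\delta\|\tilde z\|+\langle\nu,\tilde x\rangle\le\delta(n+2)V(z)+\alpha.$$
Thus $(n+1)\ln(V'(z)/V(z))\le(n+1)\delta+\alpha\le1/90$. ∎

### The complete method

Two further known facts are needed.

First, for all integers $G\ge1$ and $d\ge3$ there are permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,G\}$ whose permutation matrices have a sum $H$ with
$$\|H-(d/G)\mathbf 1\mathbf 1^T\|\le2\sqrt d.\tag{11}$$
This is the existence of bipartite Ramanujan multigraphs of every size and degree [9]. We take $d=100(n+1)$.

Second, every finite list of points in $\mathbb R^n$ has a *centerpoint* [15]. This is a point such that each closed half-space containing it contains at least a fraction $1/(n+1)$ of the list, counted with multiplicity. It lies in the convex hull of the list.

For an integer $G\ge1$, the method $\mathcal M_G$ proceeds as follows.

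1. Start with $V=1$ and make $T=300nG$ steps. At each step run the estimation procedure in the current coordinates $\tilde z$. Record its point $x$ as a *trial point*, and update $V$ by (8).
2. Form $G$ groups, each consisting of $9600n$ independent uniform draws from the list of trial points. In each group compare the current winner with the next member, until one winner remains. Call the winners $y_1,\dots,y_G$.
3. For each $i\le G$ and $l\le d$, hold a match between the indices $i$ and $\pi_l(i)$ by comparing their points. Retain the indices that win at least $d/2$ matches.
4. Return a centerpoint $\hat x$ of the retained points.

Each comparison in stages 2 and 3 is a vote of length $2m$. Adding idle blocks if necessary, we may suppose that there are exactly $C_1nG$ blocks, where $C_1=10050$.

**Lemma 5.** The probability that at most $G/32$ blocks are overloaded and yet $v(\hat x)>e^{-G}$ is at most $2e^{-G}$.

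**Proof.** Call $x$ *good* if $v(x)\le e^{-G}$, and *bad* otherwise. Since $v$ is a nondecreasing function of $u$, the good points form a convex set, and each of them is strictly better than each bad point. Their volume is at least $e^{-nG}\operatorname{vol}D$. To see this, take the least $t$ for which $\{u\le t\}$ has at least that volume. All points of this level set are good.

Put $j=\lceil G/32\rceil$. By Lemma 3, the probability that at least $j$ blocks fail without being overloaded is at most
$$\binom{C_1nG}{j}(2\delta)^j\le(64eC_1n\delta)^j\le e^{-32j}\le e^{-G}.$$

Suppose that at least $G$ trial points are good. Conditionally on stage 1, each group then misses the good points with probability at most $e^{-32}$. The probability that at least $G/16$ groups do so is at most $2^Ge^{-2G}\le e^{-G}$.

Exclude these two exceptional events, and let at most $G/32$ blocks be overloaded. Then at most $G/16$ blocks fail. We show that $\hat x$ is good.

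*Stage 1.* Let $J$ count the steps at which the block fails or the trial point is good. At every other step, (9) holds for all good $z$. Integrating the final density over the good points and using Lemma 4, we obtain
$$e^{-nG}\,2^{-(n+1)J}\,e^{-T/90}\le\frac{W(V_{\rm final})}{\operatorname{vol}D}\le e^{-T/45}.$$
Thus $(n+1)J\ln2\ge\frac73nG$, which gives $J\ge2G$. So at least $G$ trial points are good.

*Stage 2.* A group with a good member and no failed vote has a good winner. Hence the set $B$ of indices of bad winners has $|B|\le G/8$.

*Stage 3.* There are $dG$ matches, and no index wins more than $2d$ of them. If $p$ indices are retained, then $dG\le2dp+(G-p)d/2$. Hence $p\ge G/3$.

Let $B'\subset B$ consist of the retained bad indices. Such an index can win only against a member of $B$ or through a failed vote. By (11),
$$\frac{d|B'|}2\le\mathbf 1_{B'}^T(H+H^T)\mathbf 1_B+\frac G{16}\le\frac{2d|B'||B|}{G}+4\sqrt{d|B'||B|}+\frac G{16}.$$
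For $t=d|B'|/G$ this gives $t/4\le\sqrt{2t}+1/16$, so $t<33$. Therefore $|B'|<p/(n+1)$.

*Stage 4.* If $\hat x$ were outside the convex hull of the retained good points, some closed half-space would contain $\hat x$ and none of them. It would contain fewer than $p/(n+1)$ retained points, which is impossible for a centerpoint. Hence $\hat x$ is good. ∎

**Theorem 1.** Let $u$ be continuous and quasiconvex on $D$ and satisfy (2). Let $0<\varepsilon\le1/2$, and suppose that at most $k$ answers are reversed. For
$$G=\left\lceil\max\left\{\ln\frac2\varepsilon,\ \frac{32k}{c_0\Delta m}\right\}\right\rceil$$
the method $\mathcal M_G$ asks at most
$$C\big(\Delta^{-2}n^2\ln n\,\ln(1/\varepsilon)+\Delta^{-1}nk\big)$$
questions, and $v(\hat x)\le\varepsilon$ with probability at least $1-\varepsilon$.

**Proof.** At most $k/(c_0\Delta m)\le G/32$ blocks are overloaded, so Lemma 5 applies. The number of questions is $2C_1nmG$, and $m=O(\Delta^{-2}n\ln n)$. ∎

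## 3. GENERALIZATIONS TO AN UNENDING DIALOGUE

Neither the accuracy nor the number of reversals has to be fixed beforehand. Run $\mathcal M_1,\mathcal M_2,\mathcal M_4,\dots$ in succession. After $s$ answers, let $x^s$ be the result of the last completed run, or any point of $D$ if there is none.

**Theorem 2.** Let $u$ be as in Theorem 1. There is an absolute constant $c>0$ such that, almost surely on the event
$$\limsup_{s\to\infty}k(s)/s\le c\Delta/n,$$
we have
$$v(x^s)\le\exp\left(-\frac{c\,\Delta^2s}{n^2\ln n}\right)\quad\text{for all sufficiently large }s.$$
In particular, $\min_{x^*\in X^*}\|x^s-x^*\|\to0$.

**Proof.** Put $N_1=2C_1nm$. The run with parameter $G$ ends after $(2G-1)N_1$ questions. Take $c\le c_0/(256C_1)$. On the stated event, for all large $G$ this run contains at most
$$\frac{2c\Delta}{n}\cdot2GN_1\le\frac{c_0\Delta mG}{32}$$
reversals, and hence at most $G/32$ overloaded blocks.

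Lemma 5 holds conditionally on the earlier runs, and $\sum_G2e^{-G}<\infty$. By the Borel–Cantelli lemma, all sufficiently late runs return a point with $v\le e^{-G}$. If $G$ is the parameter of the last completed run, then $s<4GN_1$. So $v(x^s)\le e^{-s/(4N_1)}$, which gives the result after decreasing $c$ if necessary. ∎

Higher frequencies can be handled by making the later parts of the dialogue geometrically longer, a familiar device in searching with lies [12]. We apply it to whole blocks, which tolerate a constant fraction of errors. This gives an exponent independent of the dimension.

In the next theorem $\Delta=1/2$, and $k(s)$ counts all wrong answers, whatever their origin.

**Theorem 3.** Let $u$ be as in Theorem 1 and let $0<r<1/2$. There are a method, depending on $r$, and a number $a=a(n,r)>0$ such that, almost surely on the event $\limsup k(s)/s\le r$,
$$v(x^s)^n=O(s^{-a}).$$
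In particular $x^s$ converges to $X^*$. If $r$ is at most a certain absolute constant, one may take $a=c/r$. The constant in $O(\cdot)$ may depend on $n$ and $r$.

**Proof.** For $\lambda>1$ put $w_t=\lceil\lambda^t\rceil$. Then
$$\sum_{i\le t}w_i=(1+o(1))\,w_t\,\frac{\lambda}{\lambda-1}.$$

For general $r$, choose $\lambda$ with $r\lambda/(\lambda-1)<1/2$. Replace the $t$-th question of the method of Theorem 2 by a vote of length $w_t$. For large $t$, fewer than $w_t/2$ wrong answers have been given by the end of this vote. Thus only finitely many votes are wrong. Apply Theorem 2, regarding the results of the votes as the answers. After $s$ actual questions, $\ln s/\ln\lambda-O(1)$ votes have been completed, and this gives a power rate.

Now let $r\le c_1:=c_0/20$ and take $\lambda=1+r/c_1\le2$. Replace every question of the $t$-th *block* by a vote of length $w_t$, numbering the blocks consecutively through all runs. Block $t$ ends at time
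$$s_t=2m\sum_{i\le t}w_i\le(4c_1/r+o(1))\,mw_t.$$
The number of these new votes that are wrong in block $t$ is at most
$$2k(s_t)/w_t\le(0.4c_0+o(1))\,m.$$
So, when their results are regarded as the answers, only finitely many blocks are overloaded. By Lemma 5 and the Borel–Cantelli lemma, all late runs return a point with $v\le e^{-G}$.

After $t$ complete blocks, the last completed run satisfies $t<4C_1nG$. For large $t$ and $s_t\le s<s_{t+1}=O(\lambda^t)$ we obtain
$$v(x^s)^n\le e^{-t/(4C_1)}=O\big(s^{-1/(4C_1\ln\lambda)}\big).$$
It remains to note that $\ln\lambda\le r/c_1$. ∎

The restriction $r<1/2$ is necessary. A DM who tosses a fair coin has error frequency at most $1/2$. He produces the same law of the dialogue for $u=x_1$ and $u=-x_1$, whose optimal sets are disjoint.

## 4. LIMITS OF STABILITY

We first observe that the random search of [10] tolerates no positive frequency of arbitrary errors. Let $D$ be the unit disc and $u=-x_1$. Suppose that the DM wrongly accepts a trial direction $\theta$ whenever it lies in a fixed, arbitrarily short arc of the quadrant $\theta_1<0<\theta_2$. The accepted directions are independent, with a common mean $\mu$ satisfying $\mu_2>0$. The iteration is then the projected stochastic gradient method for $-\langle\mu,x\rangle$. Under the step conditions of [10] it converges almost surely to $\mu/\|\mu\|$ [5], and this point is not optimal.

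The next two theorems apply to all methods, including randomized ones. Their proofs charge each comparison to its loser, as in lower bounds for finding the largest of finitely many numbers in the presence of lies [2, 12].

**Theorem 4.** Let $\varepsilon\le1/(3n)$, or let $D$ be a simplex and $\varepsilon\le1/3$. Suppose that a method asks at most $N$ questions and returns a point with $v\le\varepsilon$ with probability at least $2/3$, for every continuous convex $u$ and every DM with parameter $\Delta$ and at most $k$ reversals. Then
$$N\ge\frac{n(k+1)}{4\Delta}.$$

**Proof.** Let $\Sigma\subset D$ be a simplex of largest volume, with barycentric coordinates $b_0,\dots,b_n$. By maximality, all $b_l\le1$ on $D$. These inequalities define a simplex of volume $n^n\operatorname{vol}\Sigma$, so $\operatorname{vol}D\le n^n\operatorname{vol}\Sigma$. Put
$$f=\max_lb_l,\qquad u_j=\max_{l\ne j}b_l,\qquad U_j=\{x\in D:u_j(x)<1/(n+1)\}.$$
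The sets $U_j$ are disjoint, because $\sum_lb_l=1$. Each occupies the fraction $n!/(n+1)^n>e^{-n}$ of $\Sigma$. Hence, for $u=u_j$, any point with $v\le\varepsilon$ belongs to $U_j$.

Consider a reference dialogue in which the DM names the $f$-winner with probability $1/2+\Delta$, independently each time. Ties go to the first point. If $x$ is the $f$-winner over $y$ but $u_j(y)<u_j(x)$, then
$$u_j(y)<u_j(x)\le f(x)\le f(y).$$
Thus $b_j$ is the unique largest coordinate at $y$. For each question this happens for at most one $j$. If $N_j$ counts these questions, then $\sum_jN_j\le N$.

A DM with function $u_j$ can reproduce the law of the reference dialogue. On the questions counted by $N_j$, he forms the correct tentative answer with probability $1/2+\Delta$. A correct tentative answer is then reversed with probability $2\Delta/(1/2+\Delta)$. Other questions require no reversals. The expected number of reversals is $2\Delta\,EN_j$.

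Let him stop reversing after $k$ reversals. By Markov's inequality,
$$\frac23\le P_{\rm ref}(\hat x\in U_j)+\frac{2\Delta\,EN_j}{k+1}.$$
Summing over $j$ gives $\frac23(n+1)\le1+2\Delta N/(k+1)$. Since $n\ge2$, the assertion follows. ∎

For the first term of (3), take $D$ to be the unit ball. For large $n$, randomized minimization of 2-Lipschitz convex functions to accuracy $n^{-1/2}$ requires $cn^2/\ln n$ exact values [21]. Two values determine a comparison. Therefore, on the ball, for fixed $\Delta$ and polynomially small $\varepsilon\le1/(3n)$, the first term of (3) is optimal up to logarithms, and the second up to a constant.

Theorem 4 alone does not exclude geometric convergence in an unending dialogue, where errors become available only gradually. To exclude it we repeat the construction on infinitely many scales. Again $\Delta=1/2$.

**Theorem 5.** Let $32/n\le r\le1/2$. For every convex body $D$ and every method there are a continuous convex function $u$ and a DM with the following properties. For every $s$, the DM gives at most $1+rs$ wrong answers among the first $s$. Almost surely,
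$$v(x^s)^n\ge s^{-C\ln(1/r)/r}\quad\text{for all sufficiently large }s.$$

**Proof.** Put $d=\lceil32/r\rceil\le n$ and $\lambda=1/(2d+2)$. Choose a simplex $\Sigma_0\subset\mathbb R^d$ and a box $\Pi\subset\mathbb R^{n-d}$ such that $\Sigma_0\times\Pi\subset D$ has positive volume. The box is omitted if $d=n$.

*The function.* Let $j_1,j_2,\dots$ be independent and uniform in $\{0,\dots,d\}$. Obtain $\Sigma_i$ by contracting $\Sigma_{i-1}$ with ratio $\lambda$ towards its vertex $j_i$. Let $b^i_0,\dots,b^i_d$ be the barycentric coordinates of $\Sigma_{i-1}$, regarded as affine functions on $D$. Put
$$\varphi_i=\max_{l\ne j_i}b^i_l-\lambda .$$
For each $i$ there are only finitely many possible functions $\varphi_i$. We can therefore fix positive numbers $\omega_i\downarrow0$, independent of the indices $j_1,j_2,\dots$, such that $\omega_i|\varphi_i|\le\lambda\omega_{i-1}/2$ on $D$ for $i\ge2$. Define
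$$u=\sup_{i\ge1}\omega_i\varphi_i,\qquad f_i=\max\Big\{\omega_1\varphi_1,\dots,\omega_{i-1}\varphi_{i-1},\ \omega_i\big(\max_lb_l^i-\lambda\big)\Big\}.$$
The function $u$ is convex. It is continuous, being the uniform limit of $\max\{0,\omega_1\varphi_1,\dots,\omega_i\varphi_i\}$. The function $f_i$ depends only on $j_1,\dots,j_{i-1}$.

Say that $x$ *points to $l$ at level $i$* if $b^i_l(x)$ is the unique largest coordinate. Since $\max_lb_l^i\ge2\lambda$, we have $f_i\ge\lambda\omega_i$. The terms of $u$ after the $i$-th are at most $\lambda\omega_i/2$. Consequently
$$u(x)\le f_i(x),\quad\text{with equality unless $x$ points to $j_i$ at level $i$}.\tag{12}$$
On $\Sigma_i\times\Pi$ the first $i$ terms of $u$ are nonpositive, so $u\le\lambda\omega_i/2$ there. With $p_0=\operatorname{vol}(\Sigma_0\times\Pi)/\operatorname{vol}D$, this gives
$$v(x)^n\ge p_0\lambda^{di}\quad\text{unless $x$ points to $j_i$ at level $i$}.\tag{13}$$

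*The answers.* The DM works in periods and keeps a balance, starting from $\beta_0=1$. In period $i$ he sets $h=\lfloor\beta_{i-1}/2\rfloor$ and answers according to $f_i$, with ties going to the first point. A question is *charged to $l$* if its rejected point points to $l$ at level $i$. By (12), only questions charged to $j_i$ can receive wrong answers.

The period ends just before he would answer the $(h+1)$-st question charged to $j_i$. That question passes to period $i+1$. If $\ell_i$ questions were answered in period $i$, he puts
$$\beta_i=\beta_{i-1}-h+r\ell_i\ge\beta_{i-1}/2.$$
If a period never ends, its balance and all later ones are set to $+\infty$.

At the end of each period, the balance equals 1, plus $r$ times the number of answers so far, minus the number of answers that were charged to the true index of their period. Since $h\le\beta_{i-1}$, at most $1+rs$ of the first $s$ answers are wrong.

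*The number of periods.* Fix the random seed of the method and $j_1,\dots,j_{i-1}$. Imagine that $f_i$ is used forever from the start of period $i$. This continuation does not depend on $j_i$. Within its first $\lfloor(h+1)(d+1)/2\rfloor$ questions, at most half of the $d+1$ indices receive $h+1$ charges. So, with conditional probability at least $1/2$,
$$\ell_i\ge\lfloor(h+1)(d+1)/2\rfloor\ge(h+1)d/2\ge\beta_{i-1}d/4.$$
In that case $\beta_i\ge8\beta_{i-1}$.

Thus $\log_2\beta_i$ never falls by more than 1 in a period, and it rises by at least 3 with conditional probability at least $1/2$. The strong law for bounded martingale differences, applied to the indicators of these rises, gives
$$\liminf_{i\to\infty} i^{-1}\log_2\beta_i\ge1\quad\text{a.s.}$$
A period without answers cannot increase the balance, so almost surely every question is answered. Let $I(s)$ be the period in which the $s$-th answer is given. Since $\beta_{I(s)-1}\le1+rs$, almost surely $I(s)\le2\log_2s$ for all large $s$.

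*The recommendations.* The event $\{I(s)=i\}$, and the point $x^s$ on this event, are determined by the seed and $j_1,\dots,j_i$. The later indices remain independent and uniform. Hence the probability that $x^s$ points to the true index at each of the next $\lceil2\log_2s\rceil$ levels is at most $s^{-2}$. By the Borel–Cantelli lemma and (13), almost surely for all large $s$,
$$v(x^s)^n\ge p_0\lambda^{d(4\log_2s+1)}\ge s^{-5d\log_2(2d+2)}.$$
The exponent is $O(\ln(1/r)/r)$. By Fubini's theorem, some fixed sequence $j_1,j_2,\dots$ has this property for almost every seed. It determines the required function and DM. ∎

Theorems 2 and 5 show that the largest frequency of arbitrary errors at which geometric convergence can be guaranteed is of order $1/n$. For $32/n\le r\le c$, Theorems 3 and 5 place the best exponent of decrease of $v^n$ between constant multiples of $1/r$ and $\ln(1/r)/r$. We have not closed this logarithmic gap.
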